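# Beyond the Combinatorial Topology: Optimal Load Exponents of Multi-Access Coded Caching With Linear and Subset Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brunero and Elia determined the optimal load of multi-access coded caching on the combinatorial topology under uncoded placement, and asked which topology yields the largest gains. We study this question for $K$ users, $\Lambda$ caches, $N\ge K$ arbitrarily long files, fixed access degree $\lambda$, and normalized cache size $\gamma\le 1/(2\lambda)$. For the topologies generated by any fixed tuple of linear maps, the optimal load under arbitrary placement lies between $\Omega(R_{\rm LP})$ and $O(R_{\rm LP}^{1+\varepsilon})$ for every fixed $\varepsilon>0$, where $R_{\rm LP}$ is given by an explicit linear program. When the users are the $a$-subsets and the caches are the $b$-subsets of a ground set, for fixed $a>b$, the optimal load is $\Theta(\min\{K,\gamma^{-a/b}\})$. For arbitrary topologies, we determine the best load of one-shot schemes within a factor depending only on $\lambda$. Consequently, for rational $\beta>1$ and a suitable constant access degree, the largest number of users that $\Lambda$ caches can serve with load $O(\gamma^{-\beta})$ throughout this memory range is $\Theta(\Lambda^\beta)$. For one-shot schemes it is only $\Theta(\Lambda^{\lfloor\beta\rfloor})$.

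## I. Introduction

In coded caching [1], a server fills a set of caches before the requests are known, and later broadcasts messages that help many users at once. If every user has a dedicated cache holding a fraction $\gamma$ of the library, a load of order $1/\gamma$ suffices for any number of users. This guarantee, however, uses as many caches as there are users.

### A. Multi-Access Coded Caching

In multi-access coded caching (MACC), introduced in [2] for a cyclic topology, the caches are shared and each user reads several of them. Muralidhar *et al.* [3] considered the combinatorial topology, which has one user for each $\lambda$-subset of the $\Lambda$ caches. For integer $t=\Lambda\gamma$, they achieved the coding gain $\binom{t+\lambda}{\lambda}$. Thus $\Theta(\Lambda^\lambda)$ users can be served with load $O(\gamma^{-\lambda})$.

Brunero and Elia [4] proved that this scheme is exactly optimal under uncoded placement. In [5] they asked whether other topologies can offer higher gains, and which topology is the best. Namboodiri and Rajan [6] later improved the scheme by coded placement, and came within a factor of 21 of the unrestricted optimum for $\lambda=2$.

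Further topologies have been built from cross resolvable designs [7], and from $t$-designs and group divisible designs [8]. For arbitrary topologies, Yang *et al.* [9] gave graph-coloring algorithms and compared them numerically with an index coding bound. The schemes in [3], [7]–[9] are *one-shot*: each missing packet is decoded from a single XOR. More general linear delivery was recently used on the cyclic topology, where it comes within a factor of two of the optimum under uncoded placement [10].

### B. Main Contributions

We show that the integer exponents of the combinatorial topology are special points of a tradeoff that extends to all rational exponents $\beta>1$. Our results assume $N\ge K$ and $\gamma\le1/(2\lambda)$, and place no limit on the file size.

1. For *linear topologies* generated by fixed maps, the cut-set bound is tight in the exponent, with no restriction on the placement.
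2. For *subset topologies* with fixed parameters $a>b$, it is tight within a constant factor, and uncoded placement suffices. For $t\ge1$, the coding gain has order $t^{a/b}$.
3. For *every* topology of bounded access degree, we characterize the optimal one-shot load within a constant factor. This shows that no choice of topology lets one-shot schemes reach the new points of the tradeoff.

For example, place a cache on each edge of a complete graph and a user on each triangle. At $\gamma=\Lambda^{-1/2}$, the optimal load is $\Theta(\Lambda^{3/4})$. Every one-shot scheme needs load $\Omega(\Lambda)$, on this topology and on any other with the same numbers of users and caches and bounded access degree.

Several ideas come from earlier work. Our single-level building block is a variant of the scheme in [11], and we combine levels by Smolyak's sparse-grid method [12]. Our linear program is of the type used for database joins [13] and discrete Brascamp–Lieb inequalities [14]. Turning submodularity steps into steps of a construction follows the philosophy of [15], and our use of very long messages was inspired by [16]. The Wronskian argument in Section VI is adapted from [17].

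### C. Paper Outline

Section II describes the model and Section III states the results. Sections IV and V prove the converse and achievable bounds. Section VI proves the corollaries, and Section VII concludes.

### D. Notation

We write $[n]=\{1,\dots,n\}$ and $[a:b]=\{a,\dots,b\}$. Logarithms are binary unless a base is shown. The norm $\|\cdot\|$ is the maximum norm, $\delta_{xy}$ is the Kronecker delta, and $\otimes$ is the tensor (Kronecker) product. The *density* of a subspace $V\subseteq\mathbb F_2^B$ is $\dim V/B$.

## II. System Model

A server holds independent files $W_1,\dots,W_N$ of $B$ bits each. It reaches a set $\mathcal K$ of $K\le N$ users over an error-free broadcast link. There are $\Lambda$ caches of $MB$ bits each, and we put $\gamma=M/N$ and $t=\Lambda\gamma$.

A *topology* assigns to each user $x$ a set $\mathcal U_x$ of caches, which the user reads at no cost. Its *access degree* is $\lambda=\max_x|\mathcal U_x|\ge1$. Throughout the paper,
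$$0<\gamma\le \frac1{2\lambda}.$$

The caches are filled with knowledge of the topology but not of the demands. Each user $x$ then requests a file $W_{d_x}$, which it must recover from its caches and a broadcast of at most $RB$ bits. The optimal worst-case load $R^\star$ is the infimum of $R$ over all schemes and all $B$. We write $R^\star_{\rm u}$ for the optimum under *uncoded placement*, where the caches hold copies of library bits.

**Definition 1 (One-Shot Scheme).** The files are divided into equal packets, which are cached uncoded. Each transmission is an XOR of packets. Each packet in it is addressed to a user who requests it, lacks it, and can read all the other packets of the XOR from its caches. Every missing packet is delivered in this way.

This class contains all schemes given by placement delivery arrays [8], [11]. Its optimal load $R^\star_{\rm os}$ satisfies $R^\star\le R^\star_{\rm u}\le R^\star_{\rm os}\le K$.

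**Definition 2 (Linear Topology).** Fix linear maps $\pi_1,\dots,\pi_\lambda$ on $\mathbb F_q^a$. The linear topology of order $n$ has a user for each $x\in(\mathbb F_q^a)^n$, and a cache $(i,y)$ for each $i\in[\lambda]$ and $y\in\pi_i(\mathbb F_q^a)^n$. User $x$ reads the $\lambda$ caches $(i,\pi_i(x))$, where $\pi_i$ acts componentwise.

**Definition 3 (Subset Topology).** Let $1\le b<a\le n$. The users are the $a$-subsets of $[n]$ and the caches are the $b$-subsets. Each user reads the $\lambda=\binom ab$ caches that it contains.

**Example 1.** The subset topology with $b=1$ is the combinatorial topology, and $(a,b)=(3,2)$ gives the triangles of the introduction. The tripartite version of the latter is a linear topology, in which $a=3$ and $\pi_i$ deletes the $i$-th coordinate.

## III. Main Results

For a linear topology, let $\mu=\log_q(1/\gamma)$. Consider the following program, with one variable $\nu_S\ge0$ for each subspace $S\subseteq\mathbb F_q^a$:
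$$
E=\max\Big\{\sum_S\nu_S\dim S\ :\ \sum_S\nu_S\le n,\ \ \sum_S\nu_S\dim\pi_i(S)\le\mu\ \ \forall i\in[\lambda]\Big\}.\tag{1}
$$
We define $R_{\rm LP}=q^E$.

**Theorem 1.** *Fix $q$, the maps $\pi_1,\dots,\pi_\lambda$, and $\varepsilon>0$. There are constants $c,C>0$, independent of $n$, $N$ and $\gamma$, such that*
$$c\,R_{\rm LP}\le R^\star\le C\,R_{\rm LP}^{1+\varepsilon}.$$

*Proof.* See Sections IV-A and V-C. ∎

**Theorem 2.** *For the subset topology, there are constants $c,C>0$ depending only on $a$ and $b$ such that*
$$c\min\{K,\gamma^{-a/b}\}\le R^\star\le R^\star_{\rm u}\le C\min\{K,\gamma^{-a/b}\}.$$

*Proof.* See Sections IV-A and V-B. ∎

For $b=1$, the upper bound already follows from [3]. The main interest of Theorem 2 lies in non-integer $a/b$.

We next consider arbitrary topologies. For a nonempty $\mathcal K'\subseteq\mathcal K$, let $\partial\mathcal K'$ be the collection of all sets of caches, including $\emptyset$, that are contained in $\mathcal U_x$ for some $x\in\mathcal K'$. Define
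$$G(\mathcal K')=\sum_{\mathcal S\in\partial\mathcal K'}\gamma^{|\mathcal S|},\qquad R_0=\max_{\mathcal K'}\frac{|\mathcal K'|}{G(\mathcal K')}.$$

**Theorem 3.** *For every topology with access degree $\lambda$,*
$$\frac{R_0}{4\,\lambda!\,2^{\lambda(\lambda+2)}}\le R^\star_{\rm os}\le 2^{\lambda+2}R_0 .$$
*In particular, there is $c_\lambda>0$ such that, for every integer $j\ge0$,*
$$R^\star_{\rm os}\ge c_\lambda\min\Big\{\frac K{(1+t)^j},\ \gamma^{-j-1}\Big\}.\tag{2}$$

*Proof.* See Sections IV-B and V-D. ∎

These results allow us to compare topologies. Consider a sequence of topologies with a common access degree $\lambda$ and $\Lambda\to\infty$. We say that it *attains exponent $\beta$* if there is a constant $C$ such that $R^\star\le C\gamma^{-\beta}$ for every member and every $\gamma\in(0,1/(2\lambda)]$.

**Corollary 1.** *Let $\beta>1$ be rational.*

1. *Every sequence attaining exponent $\beta$ has $K=O(\Lambda^\beta)$. The subset topologies with $a/b=\beta$ attain it with $K=\Theta(\Lambda^\beta)$ and uncoded placement.*
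2. *Every sequence attaining exponent $\beta$ by one-shot schemes has $K=O(\Lambda^{\lfloor\beta\rfloor})$. The combinatorial topologies of access degree $\lfloor\beta\rfloor$ meet this bound.*

The access degree $\binom ab$ in the first part grows with the denominator of $\beta$. Linear topologies avoid this, at the price of the $\varepsilon$ in Theorem 1.

**Corollary 2.** *Let $\beta$ be rational with $\beta^2\le\lambda(\beta-1)$. There are $\lambda$ linear maps whose topologies have $K=(\Lambda/\lambda)^\beta\to\infty$ and $R_{\rm LP}=\min\{K,\gamma^{-\beta}\}$. Hence they attain exponent $\beta+\varepsilon$ for every $\varepsilon>0$.*

*Remark 1.* Five caches per user therefore suffice for every rational $\beta\in[1.39,3.61]$.

*Remark 2.* The optimality in the first part of Corollary 1 concerns guarantees that hold throughout the memory range. We do not prove that subset topologies are the best at each individual value of $\gamma$.

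## IV. Proof of the Converse Bounds

### A. Arbitrary Placement

We use the standard cut-set argument [1].

**Lemma 1.** *If a set of at most $1/(2\gamma)$ caches contains the access sets of $k\ge1$ users, then $R^\star\ge k/4$.*

*Proof.* These users can recover the whole library from those caches and $\lceil N/k\rceil\le2N/k$ broadcasts. Hence $N\le M/(2\gamma)+2NR^\star/k=N/2+2NR^\star/k$. ∎

*1) Linear topologies.* Let $\nu$ be optimal in (1). Put $c_0=\log_q(2\lambda)$ and $\nu'_S=\lfloor\max\{0,\nu_S-c_0\}\rfloor$. Consider the users in $\prod_S S^{\nu'_S}$, padded with zero components to length $n$.

For each $i$, these users read $q^{\sum_S\nu'_S\dim\pi_i(S)}$ caches of the form $(i,y)$. The exponent is either zero or at most $\mu-c_0$. In both cases, the number of such caches is at most $1/(2\lambda\gamma)$.

The number of these users is at least $q^{E-(c_0+1)\sum_S\dim S}$. Lemma 1 now gives the lower bound of Theorem 1.

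*2) Subset topologies.* Let $s\in[a:n]$ be the largest integer with $\binom sb\le1/(2\gamma)$. It exists because $s=a$ qualifies. Lemma 1 gives $R^\star\ge\frac14\binom sa$.

If $s=n$, this is $K/4$. Otherwise $(2s)^b\ge\binom{s+1}b>1/(2\gamma)$, and the lower bound of Theorem 2 follows from $\binom sa\ge(s/a)^a$.

### B. One-Shot Schemes

Fix $\mathcal K'$ and a one-shot scheme with $F$ packets per file. We identify a constant fraction of the packets that can only be delivered in small groups.

*1) Selecting the packets.* Let $\eta=2^{\lambda+2}\gamma$. Put $f(\mathcal S)=0$ for $\mathcal S\notin\partial\mathcal K'$, and otherwise define recursively
$$f(\mathcal S)=1+\eta\sum_{c\notin\mathcal S}f(\mathcal S\cup\{c\}).$$
Expanding the recursion gives
$$f(\emptyset)=\sum_{\mathcal S\in\partial\mathcal K'}|\mathcal S|!\,\eta^{|\mathcal S|}\le\lambda!\,2^{\lambda(\lambda+2)}G(\mathcal K').\tag{3}$$

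Call a packet stored exactly in the caches $\mathcal T$ *good* for $x\in\mathcal K'$ if $\mathcal T\cap\mathcal U_x=\emptyset$ and
$$\sum_{c\in\mathcal T\setminus\mathcal S}f(\mathcal S\cup\{c\})\le\eta\sum_{c\notin\mathcal S}f(\mathcal S\cup\{c\})\qquad\forall\,\mathcal S\subseteq\mathcal U_x.\tag{4}$$

A uniformly random packet of the library lies in any given cache with probability at most $\gamma$. The first condition therefore fails with probability at most $1/2$. By Markov's inequality, each of the at most $2^\lambda$ conditions in (4) fails with probability at most $2^{-\lambda-2}$.

Averaging over demands with distinct entries, we find one for which at least $|\mathcal K'|F/4$ requested packets are good for their users.

*2) Bounding the size of a transmission.* Fix a transmission for this demand. Its addressees are distinct. Let $\mathcal G$ consist of those in $\mathcal K'$ whose packet is good for them. We claim that, for each $\mathcal S$, at most $f(\mathcal S)$ users $x\in\mathcal G$ satisfy $\mathcal S\subseteq\mathcal U_x$.

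We use downward induction on $|\mathcal S|$. If there is no such user, there is nothing to prove. Otherwise fix one, and let $\mathcal T$ be the set of caches storing its packet. Then $\mathcal T\cap\mathcal S=\emptyset$, and every other addressee reads a cache of $\mathcal T$. By induction and (4), the number of such users is at most
$$1+\sum_{c\in\mathcal T}f(\mathcal S\cup\{c\})\le f(\mathcal S).$$

Thus $|\mathcal G|\le f(\emptyset)$, and the load is at least $|\mathcal K'|/(4f(\emptyset))$. With (3), this proves the lower bound of Theorem 3.

Finally, separating the sets of size at most $j$ from the larger ones gives $G(\mathcal K)\le(1+t)^j+2^\lambda K\gamma^{j+1}$. This proves (2). ∎

## V. Proof of the Achievable Bounds

### A. A Multi-Level Decomposition of the Identity

We view files as columns in $\mathbb F_2^B$ and cached parities as rows. A *kernel* on a finite set $\mathcal A$ is a collection of $B\times B$ binary matrices $\Pi(u,v)$, indexed by $u,v\in\mathcal A$.

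A kernel has *cost* at most $r$ if it factors as $\Pi(u,v)=D(u)L(v)$ with inner dimension at most $rB$. Cost bounds add under sums of kernels and multiply under Kronecker products.

**Lemma 2.** *Assign to each cache $c$ a subspace $V_c$ of density at most $\gamma$. Let $\Pi$ be a kernel on $\mathcal K$ of cost at most $R$ such that, for all users $x,y$, the rows of $\delta_{xy}I-\Pi(x,y)$ lie in $\sum_{c\in\mathcal U_x}V_c$. Then $R^\star\le R$. If every $V_c$ is spanned by unit vectors, then $R^\star_{\rm u}\le R$.*

*Proof.* Cache $c$ stores, for each file, the parities given by a basis of $V_c$. The server sends $\sum_yL(y)W_{d_y}$. User $x$ applies $D(x)$ and adds $\sum_y(\delta_{xy}I-\Pi(x,y))W_{d_y}$, which it computes from its caches. The result is $W_{d_x}$. ∎

The next lemma writes the identity as a sum of terms, each of which can be either transmitted or cached. Terms that are more expensive to transmit are cheaper to cache.

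**Lemma 3.** *Let $\mathcal A$ be finite and $J\ge1$. For some $F$, there are subspaces $Y_j(u)\subseteq\mathbb F_2^F$ and $F\times F$ kernels $\Delta_j$ on $\mathcal A$, for $j\in[0:J]$, with the following properties.*

- *(a) $\sum_{j=0}^J\Delta_j(u,v)=\delta_{uv}I$.*
- *(b) $Y_j(u)$ is spanned by unit vectors, has density $2^{-j}$, and contains the rows of $\Delta_j(u,v)$ for every $v$.*
- *(c) $\Delta_j$ has cost at most $3\cdot2^j$ for $j<J$, and also for $j=J$ if $2^J\ge|\mathcal A|$.*

*Proof.* Index the coordinates by arrays $\mathbf z\in(\mathbb F_2^J)^{\mathcal A}$. Let $[z_u]_j$ denote the first $j$ bits of $z_u$, and let $Y_j(u)$ be spanned by the coordinates with $[z_u]_j=0$.

For $g\in\mathbb F_2^j$, let $g\mathbf 1_u$ be the array whose entry $u$ is $g$, padded with zeros, and whose other entries vanish. For $j\in[J]$, define
$$(L(v)W)(\mathbf z,g)=W(\mathbf z+g\mathbf 1_v),\qquad (D(u)X)(\mathbf z)=X(\mathbf z+[z_u]_j\mathbf 1_u,\ [z_u]_j).$$
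The kernel $\Pi_j(u,v)=D(u)L(v)$ has cost at most $2^j$, and
$$(\Pi_j(u,v)W)(\mathbf z)=W(\mathbf z+[z_u]_j\mathbf 1_u+[z_u]_j\mathbf 1_v).$$
Hence $\Pi_j(u,u)=I$, while for $u\ne v$ the rows of $\Pi_j(u,v)$ lie in $Y_j(u)$. Put
$$\Delta_0=\Pi_1,\qquad \Delta_j=\Pi_{j+1}-\Pi_j\quad(0<j<J),\qquad \Delta_J(u,v)=\delta_{uv}I-\Pi_J(u,v).$$

The sum telescopes, which gives (a). For (b), note that $Y_0(u)$ is the whole space, that $Y_{j+1}(u)\subseteq Y_j(u)$, and that $\Delta_j(u,u)=0$ for $j\ge1$. Property (c) follows by adding costs, since the kernel $\delta_{uv}I$ has cost at most $|\mathcal A|$. ∎

### B. Subset Topologies

Apply Lemma 3 with $\mathcal A=[n]$ and $J=\lceil\log n\rceil$. Write each user as $x=\{x_1<\dots<x_a\}$. For files of $F^a$ bits, we have
$$\delta_{xy}I=\sum_{\mathbf j\in[0:J]^a}\ \bigotimes_{i=1}^a\Delta_{j_i}(x_i,y_i).\tag{5}$$
Put
$$\theta=\frac1{4\lambda},\qquad \zeta=\sum_{\mathbf e\in\mathbb Z^a}2^{-\theta\|\mathbf e\|}<\infty,$$
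and let $m$ be the least integer with $\lambda\zeta2^{-bm}\le\gamma$.

*1) Placement.* For $\mathcal I=\{i_1<\dots<i_b\}\subseteq[a]$, call a tuple $(j_i)_{i\in\mathcal I}\in[0:J]^{\mathcal I}$ *heavy* if
$$\sum_{i\in\mathcal I}(j_i-m)\ge\theta\max_{i\in\mathcal I}|j_i-m|.$$

For every $\mathcal I$ and every heavy tuple, the cache $\{c_1<\dots<c_b\}$ stores one tensor product. This product has $Y_{j_{i_l}}(c_l)$ in position $i_l$ for each $l\in[b]$, and the whole space in the other positions. Its density is
$$2^{-\sum_{i\in\mathcal I}j_i}\le 2^{-bm}\,2^{-\theta\max_{i\in\mathcal I}|j_i-m|}.$$
The total density is thus at most $\lambda\zeta2^{-bm}\le\gamma$, and the placement is uncoded.

If the restriction of $\mathbf j$ to $\mathcal I$ is heavy, the rows of the corresponding term of (5) are stored in the cache $\{x_i:i\in\mathcal I\}$, which user $x$ reads.

*2) Delivery.* Let $\Pi$ be the sum of the remaining terms of (5). For such a term, put $e_i=j_i-m$ and $s_{\mathcal I}=\sum_{i\in\mathcal I}e_i$. Then $s_{\mathcal I}<\theta\|\mathbf e\|$ for every $b$-subset $\mathcal I$.

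For any $(b+1)$-subset $\mathcal J\subseteq[a]$ and any $i\in\mathcal J$,
$$e_i=\frac1b\sum_{l\in\mathcal J}s_{\mathcal J\setminus\{l\}}-s_{\mathcal J\setminus\{i\}}.$$
After collecting terms, the absolute values of the coefficients sum to less than $2$. Hence some $\mathcal I$ has $|s_{\mathcal I}|\ge\|\mathbf e\|/2$. As $s_{\mathcal I}<\theta\|\mathbf e\|$, this forces $s_{\mathcal I}\le-\|\mathbf e\|/2$. Therefore
$$\binom{a-1}{b-1}\sum_ie_i=\sum_{\mathcal I}s_{\mathcal I}\le\Big(\lambda\theta-\frac12\Big)\|\mathbf e\|=-\frac{\|\mathbf e\|}4 .$$

Since $\binom{a-1}{b-1}\le\lambda$, we obtain $\sum_ie_i\le-\theta\|\mathbf e\|$. The term thus has cost at most $3^a2^{am}2^{-\theta\|\mathbf e\|}$. Summing over the terms, $\Pi$ has cost at most
$$3^a\zeta\,2^{am}\le6^a\zeta\,(\lambda\zeta/\gamma)^{a/b}.$$
Lemma 2 and the trivial bound $R^\star_{\rm u}\le K$ complete the proof of Theorem 2. ∎

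### C. Linear Topologies

General linear maps need not be coordinate projections in a common basis, so (5) does not apply directly. We instead give each user a virtual dedicated cache, and split its content repeatedly until every piece fits in real caches.

*1) Splitting the virtual caches.* Fix an integer $m\ge1$. A *family* $U=(U_x)_{x\in\mathcal K}$ is a collection of subspaces of a common space $\mathbb F_2^B$. For a subspace $S\subseteq\mathbb F_q^a$, an *$S$-class* is a coset of $S^n$ in $\mathcal K$. For a class $u$, we write $U_u=\sum_{x\in u}U_x$.

The *height* $h_U(S)$ is the largest real $h\in[0,m]$ such that $U_u$ has density at most $2^{-h}$ for every $S$-class $u$. It does not increase when $S$ is enlarged.

Put $H_i=\ker\pi_i$. The users of a cache $(i,y)$ form an $H_i$-class. So these caches can supply every user $x$ with $U_x$, each at density at most $2^{-h_U(H_i)}$.

We say that families $U^j$ in $\mathbb F_2^B\otimes\mathbb F_2^F$ *cover* $U$ if $U_x\otimes\mathbb F_2^F\subseteq\sum_jU^j_x$ for every $x$. The next lemma is the key step. It enforces one submodular inequality on the heights, with a loss of at most $2$.

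**Lemma 4.** *Let $S,T\subseteq\mathbb F_q^a$ be subspaces. Every family $U$ is covered by families $U^0,\dots,U^m$, with $F$ independent of $U$, such that for each $j$*
$$h_{U^j}(Z)\ge h_U(Z)\quad\text{whenever }Z\subseteq S\cap T\text{ or }Z\supseteq S,\tag{6}$$
$$h_{U^j}(S)+h_{U^j}(T)\ge h_U(S\cap T)+h_U(S+T)-2.\tag{7}$$

*Proof.* Put $h_0=h_U(S\cap T)$, $h_1=h_U(S+T)$ and $r=\lfloor2^{-h_0}B\rfloor$. If $r=0$, all $U_x$ vanish and the claim is trivial.

Let $u$ range over the $S$-classes and $v$ over the $T$-classes. Each $u\cap v$ is empty or an $(S\cap T)$-class. Choose an $r\times B$ matrix $A_{uv}$ with row space $U_{u\cap v}$, taking $A_{uv}=0$ if $u\cap v=\emptyset$. Choose also a $B\times r$ matrix $A^+_{uv}$ such that $\mathbf fA^+_{uv}A_{uv}=\mathbf f$ for all $\mathbf f\in U_{u\cap v}$.

Apply Lemma 3 to the set of $T$-classes, with $J=m$. Define
$$A^j_{uv}=\sum_{v'}A_{uv'}\otimes\Delta_j(v,v'),$$
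$$U^j_x=(U_x\otimes\mathbb F_2^F)\,(A^+_{uv}\otimes I)\,A^j_{uv}\qquad(x\in u\cap v).$$
By Lemma 3(a), $\sum_jA^j_{uv}=A_{uv}\otimes I$. Hence these families cover $U$.

Within one $(S\cap T)$-class, all the spaces $U_x\otimes\mathbb F_2^F$ undergo the same linear map. This proves (6) for $Z\subseteq S\cap T$. Next, Lemma 3(b) gives
$$U^j_x\subseteq U_u\otimes Y_j(v)\qquad(x\in u\cap v),\tag{8}$$
which proves (6) for $Z\supseteq S$.

All $S$-classes that meet a given $v$ lie in one $(S+T)$-class. Thus (8) also gives
$$h_{U^j}(T)\ge\min\{m,\ h_1+j\}.\tag{9}$$

For $j<m$, factor $\Delta_j(v,v')=D_j(v)L_j(v')$ as in Lemma 3(c). Then
$$A^j_{uv}=(I_r\otimes D_j(v))\sum_{v'}A_{uv'}\otimes L_j(v').$$
The last sum does not depend on $v$, and it has at most $3\cdot2^jrF$ rows. Its row space contains $U^j_u$, so
$$h_{U^j}(S)\ge h_0-j-2.\tag{10}$$
This also holds for $j=m$, when the right side is negative.

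If $h_1+j\le m$, adding (9) and (10) gives (7). Otherwise $h_{U^j}(T)=m\ge h_0$, while (6) gives $h_{U^j}(S)\ge h_U(S)\ge h_1$. So (7) holds in this case too. ∎

*2) Choosing the sequence of splits.* The dual of (1) minimizes $nw_0+\mu\rho$, where $\rho=\sum_{i=1}^\lambda w_i$, over all $w_0,\dots,w_\lambda\ge0$ satisfying
$$\dim S\le w_0+\sum_{i=1}^\lambda w_i\dim\pi_i(S)\qquad\text{for all subspaces }S.\tag{11}$$

A *chain* is a sequence of subspaces $\{0\}=S_0\subseteq S_1\subseteq\cdots$ of $\mathbb F_q^a$. *Inserting* $H_i$ replaces it by
$$S'_j=S_j\cap(S_{j-1}+H_i),\qquad j\ge1.$$
This is again a chain, since $S_{j-1}\subseteq S'_j\subseteq S_j$. We start with $S_j=\mathbb F_q^a$ for all $j\ge1$. After $p$ insertions, $S_j$ is still the whole space for $j>p$.

**Lemma 5.** *Let $\mathbf w\ge0$ satisfy (11) with $\rho\ge1$, and let $\varepsilon>0$. There are integers $P\ge Q\ge1$ and a sequence of $P$ insertions such that $P\le(1+\varepsilon)\rho Q$ and the final chain satisfies*
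$$\sum_{j=1}^Q\dim S_j\le(1+\varepsilon)w_0Q.$$

*Proof.* Write $s_j=\dim S_j$ and $r_{ij}=\dim\pi_i(S_j)$. By the modular law, $S'_j=S_{j-1}+(S_j\cap H_i)$. Hence
$$\dim S'_j=s_j-r_{ij}+r_{i,j-1}.\tag{12}$$

For a large integer $\ell$, let $\phi(y)=\min\{1,\max\{0,y/\ell\}\}$. We follow the potential
$$\Phi=\sum_{j\ge1}\phi(y-j)\,s_j,$$
starting at $y=0$, where $\Phi=0$. Each step first increases $y$ by $1/\rho$ and then makes one insertion. For the new value of $y$, put $g_j=\phi(y-j)-\phi(y-j-1)$. These numbers are nonnegative and sum to at most $1$.

Since $1/\rho\le1$, increasing $y$ raises the coefficient of $s_j$ by exactly $g_j/\rho$, unless the interval $(y-j-1,y-j)$ contains $0$ or $\ell$. This happens for at most two indices, and for them the coefficient rises by at most $1/(\rho\ell)$. So $\Phi$ grows by at most
$$\frac1\rho\Big(\sum_jg_js_j+\frac{2a}\ell\Big).$$

By (12), inserting $H_i$ lowers $\Phi$ by $\sum_jg_jr_{ij}$. Average over $i$ with weights $w_i/\rho$ and apply (11). This shows that some insertion lowers $\Phi$ by at least $(\sum_jg_js_j-w_0)/\rho$, and we make that insertion.

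After $P=\ell^2$ steps, we have $y=P/\rho$ and
$$\sum_{1\le j\le y-\ell}s_j\le\Phi\le y\,(w_0+2a/\ell).\tag{13}$$

Take $Q=\lfloor y-\ell\rfloor-\lfloor2ay/\ell\rfloor$. Then $Q\le P$, and $Q/y\to1$ as $\ell\to\infty$. For large $\ell$, this gives $P\le(1+\varepsilon)\rho Q$. If $w_0>0$, the remaining inequality follows from (13) for large $\ell$. If $w_0=0$, at most $\lfloor2ay/\ell\rfloor$ terms on the left of (13) are nonzero. Since the $s_j$ are nondecreasing, they then vanish for all $j\le Q$. ∎

*3) Filling the real caches.* If $E=an$, then $R_{\rm LP}=K$ and there is nothing to prove. Otherwise, let $\mathbf w$ be an optimal vertex of the dual program, so that
$$\log R_{\rm LP}=w_0n\log q+\rho\log(1/\gamma).\tag{14}$$

We first check that $\rho\ge1$. Pad an optimal $\nu$ with the zero subspace so that $\sum_S\nu_S=n$. Since $E<an$, some proper subspace $S$ has $\nu_S>0$. Move this weight to a subspace that contains $S$ and has one more dimension. The objective rises by $\nu_S$, and the result is feasible when $\mu$ is replaced by $\mu+\nu_S$. Weak duality gives $E+\nu_S\le E+\rho\nu_S$, as required.

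Take the insertions of Lemma 5, and let $(S^p_j)_j$ be the chain after $p$ of them. Define the *score* of a family at stage $p$ by
$$\sigma_p(U)=\sum_{j=1}^ph_U(S^p_j).$$
Let $H$ be the subspace inserted at step $p$. We claim that every family $U$ is covered by $(m+1)^{p-1}$ families $U'$, each satisfying
$$h_{U'}(H)+\sigma_{p-1}(U')\ge\sigma_p(U)-2(p-1).\tag{15}$$

To prove this, write $S_j=S_j^{p-1}$ and $S'_j=S^p_j$. Consider the lists
$$\mathcal L_j=(S'_1,\dots,S'_j,\ S_j+H,\ S_{j+1},\dots,S_{p-1}),\qquad j\in[0:p-1].$$
Since $S_p$ is the whole space, $\mathcal L_{p-1}=(S'_1,\dots,S'_p)$. Also, $\mathcal L_0=(H,S_1,\dots,S_{p-1})$.

For $j=p-1,\dots,1$, apply Lemma 4 to every current family, with $S=S_j$ and $T=S_{j-1}+H$. Passing from $\mathcal L_j$ to $\mathcal L_{j-1}$ replaces the pair $(S\cap T,S+T)$ by $(T,S)$. Every other entry is contained in $S\cap T$ or contains $S$. By (6) and (7), the sum of the heights over the list falls by at most $2$. This proves (15).

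Now apply Lemma 3 with $\mathcal A=\mathcal K$ and $J=m$. Let $U_x=Y_m(x)$ and $\Pi=\sum_{j<m}\Delta_j$. The kernel $\Pi$ has cost at most $3\cdot2^m$, and the rows of $\delta_{xy}I-\Pi(x,y)$ lie in $U_x$. An $S$-class has $q^{n\dim S}$ users, so
$$h_U(S)\ge m-n\log q\cdot\dim S.$$

Put $\tau=\log(1/\gamma)+P^2\log(m+1)$, and suppose that
$$m\ge(1+\varepsilon)(w_0n\log q+\rho\tau)+P^2.\tag{16}$$
Heights are nonnegative, so Lemma 5 gives
$$\sigma_P(U)\ge Q\big(m-(1+\varepsilon)w_0n\log q\big)\ge P\tau+P^2.$$

Starting from $U$, apply (15) for $p=P,P-1,\dots,1$. Whenever a resulting family has height at least $\tau$ at the inserted subspace $H_i$, assign it to the caches $(i,\cdot)$ and stop splitting it.

Every branch ends in an assigned family. Indeed, a family left unassigned after the last step would have score at least $\sigma_P(U)-P\tau-P(P-1)>0$ at stage $0$. This is impossible, since $\sigma_0=0$.

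We tensor $\Pi$ with the identity, and each assigned family with the whole space, in the factors introduced afterwards. This changes no cost or height. The assigned families now lie in a common space and cover $U$.

There are at most $(m+1)^{P^2}$ of them, and each occupies density at most $2^{-\tau}$ in any cache. Every cache therefore has density at most $\gamma$, and Lemma 2 gives $R^\star\le3\cdot2^m$.

It remains to choose $m$. By (14), condition (16) reads
$$m\ge(1+\varepsilon)\log R_{\rm LP}+(1+\varepsilon)\rho P^2\log(m+1)+P^2.$$
Since $\log(m+1)=o(m)$, it holds for $m=\lceil(1+2\varepsilon)\log R_{\rm LP}+C'\rceil$, where $C'$ depends only on $\rho$, $P$ and $\varepsilon$. The polyhedron (11) does not depend on $n$ or $\gamma$, and it has finitely many vertices. Hence one value of $C'$ serves for all $n$ and $\gamma$. Replacing $\varepsilon$ by $\varepsilon/2$ proves Theorem 1. ∎

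### D. One-Shot Schemes

By the definition of $R_0$, we have $|\mathcal K'|\le\sum_{\mathcal S\in\partial\mathcal K'}R_0\gamma^{|\mathcal S|}$ for every $\mathcal K'$. Give each $\mathcal S$ a rational capacity between $R_0\gamma^{|\mathcal S|}$ and $2R_0\gamma^{|\mathcal S|}$. The max-flow min-cut theorem yields rational shares $\omega_{x,\mathcal S}\ge0$, for $\mathcal S\subseteq\mathcal U_x$, such that
$$\sum_{\mathcal S\subseteq\mathcal U_x}\omega_{x,\mathcal S}=1,\qquad\sum_x\omega_{x,\mathcal S}\le2R_0\gamma^{|\mathcal S|}.$$

We run the scheme of [3] once for each size of $\mathcal S$. Let $k=\lceil1/\gamma\rceil\le2/\gamma$, and add dummy caches to reach a total of $k\Lambda$. Split each file into equal subfiles indexed by the $\Lambda$-subsets $\mathcal T$ of these caches, and store each subfile in the caches of $\mathcal T$. Each cache holds a fraction $1/k\le\gamma$ of the library. Every subfile that user $x$ requests and lacks is divided according to the shares $\omega_{x,\mathcal S}$.

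Fix $j\in[0:\lambda]$ and a set $\mathcal Q$ of $\Lambda+j$ caches. For each $j$-subset $\mathcal S\subseteq\mathcal Q$, concatenate the $\mathcal S$-shares of the missing subfiles $W_{d_x,\mathcal Q\setminus\mathcal S}$ over the users with $\mathcal S\subseteq\mathcal U_x$. The server sends the XOR of these strings, padded with zeros.

A user addressed in the string of $\mathcal S$ can read every other string, because $\mathcal S$ meets $\mathcal Q\setminus\mathcal S'$ whenever $\mathcal S'\ne\mathcal S$. The scheme is therefore one-shot, and it delivers all the shares. Its load is at most
$$\sum_{j=0}^\lambda2R_0\gamma^j\frac{\binom{k\Lambda}{\Lambda+j}}{\binom{k\Lambda}{\Lambda}}\le2R_0\sum_{j=0}^\lambda(\gamma k)^j\le2^{\lambda+2}R_0 .$$
This completes the proof of Theorem 3. ∎

## VI. Proof of the Corollaries

### A. Proof of Corollary 1

At $\gamma=1/(2\Lambda)$, Lemma 1 gives $K/4\le R^\star\le C(2\Lambda)^\beta$. Subset topologies have $K=\binom na=\Theta(\Lambda^{a/b})$, and they attain exponent $a/b$ by Theorem 2. This proves the first part.

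For the second part, let $j=\lfloor\beta\rfloor$. Fix $\gamma$ so small that $c_\lambda\gamma^{-j-1}>C\gamma^{-\beta}$. Then (2) forces $c_\lambda K/(1+\Lambda\gamma)^j\le C\gamma^{-\beta}$, so $K=O(\Lambda^j)$.

The combinatorial topology of access degree $j$ has $\binom\Lambda j$ users and satisfies $G(\mathcal K')\ge|\mathcal K'|\gamma^j$. By Theorem 3, its one-shot load is $O(\gamma^{-j})$, and hence $O(\gamma^{-\beta})$. ∎

### B. Proof of Corollary 2

Write $\beta=a/b$, so that the hypothesis becomes $\lambda b(a-b)\ge a^2$. Take a prime $q\ge\max\{a,\lambda\}$. Identify $\mathbb F_q^a$ with the polynomials in $z$ of degree less than $a$, and let $\pi_i$ be reduction modulo $(z-i)^b$. Then $K=q^{an}$ and $\Lambda=\lambda q^{bn}$.

Let $S$ be a subspace of dimension $s\ge1$, and put $r_i=\dim\pi_i(S)$. Consider the Wronskian of a basis of $S$, which is independent of the basis up to a nonzero scalar.

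A basis with distinct degrees shows that the Wronskian has degree at most $s(a-s)$. It is nonzero, because its leading coefficient is a nonzero multiple of the Vandermonde determinant of those degrees, which are distinct modulo $q$.

Next, take a basis with distinct vanishing orders $o_1<\dots<o_s$ at $z=i$. Exactly $r_i$ of these orders are less than $b$. The Wronskian therefore vanishes at $i$ to order at least
$$\sum_{l=1}^s(o_l-l+1)\ge(s-r_i)(b-r_i).$$
Writing $\psi(r)=(s-r)(b-r)$, we obtain $\sum_i\psi(r_i)\le s(a-s)$.

The function $\psi$ is convex and strictly decreasing on $[0,\min\{s,b\}]$. If the mean of the $r_i$ were less than $sb/a$, Jensen's inequality would give
$$\sum_i\psi(r_i)>\lambda\,\psi(sb/a)=\frac{\lambda b(a-b)}{a^2}\,s(a-s)\ge s(a-s),$$
which is a contradiction.

Thus $w_0=0$ and $w_i=\beta/\lambda$ satisfy (11). Together with the trivial bound $E\le an$, this gives $E\le\min\{an,\beta\mu\}$. Putting weight $\min\{n,\mu/b\}$ on the whole space attains this value. Hence $R_{\rm LP}=\min\{K,\gamma^{-\beta}\}$, and Theorem 1 applies. ∎

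## VII. Conclusions

For fixed access degree, $N\ge K$ and $\gamma\le1/(2\lambda)$, we determined the optimal load exponent of linear topologies generated by fixed maps, and the optimal load order of subset topologies, both under arbitrary placement. We also determined the order of the optimal one-shot load for every topology. When topologies are ranked by the number of users they support with load $O(\gamma^{-\beta})$ across this memory range, the combinatorial topology is order optimal for one-shot delivery. At every non-integer rational $\beta>1$, subset topologies with linear delivery support polynomially more users, and no topology supports more by an unbounded factor.

Our schemes need very long files, and their constants are large. It remains open whether the $\varepsilon$ in Theorem 1 can be removed, and whether the cut-set bound is tight in the exponent for every topology of bounded access degree. It also remains open whether such a topology with $\Lambda^\beta$ users, designed for a single cache size, can have a gain of larger order than $t^\beta$.

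## References

[1] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[2] J. Hachem, N. Karamchandani, and S. N. Diggavi, "Coded caching for multi-level popularity and access," *IEEE Trans. Inf. Theory*, vol. 63, no. 5, 2017.

[3] P. N. Muralidhar, D. Katyal, and B. S. Rajan, "Maddah-Ali-Niesen scheme for multi-access coded caching," in *Proc. IEEE ITW*, 2021, arXiv:2101.08723.

[4] F. Brunero and P. Elia, "The exact load-memory tradeoff of multi-access coded caching with combinatorial topology," arXiv:2202.03039, 2022.

[5] F. Brunero and P. Elia, "Fundamental limits of combinatorial multi-access caching," arXiv:2110.07426, 2021.

[6] K. K. K. Namboodiri and B. S. Rajan, "Combinatorial multi-access coded caching: Improved rate-memory trade-off with coded placement," arXiv:2212.12686, 2022.

[7] D. Katyal, P. N. Muralidhar, and B. S. Rajan, "Multi-access coded caching schemes from cross resolvable designs," arXiv:2005.13731, 2020.

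[8] M. Cheng, K. Wan, P. Elia, and G. Caire, "Coded caching schemes for multiaccess topologies via combinatorial design," arXiv:2310.20239, 2023.

[9] T. Yang, K. Wan, M. Cheng, X. Yi, R. C. Qiu, and G. Caire, "A low-complexity framework for multi-access coded caching systems with arbitrary user-cache access topology," arXiv:2601.10175, 2026.

[10] K. Wan, H. Wei, M. Cheng, and G. Caire, "The exact optimal delivery scheme for the cyclically $L$-separated placement in multi-access coded caching," arXiv:2611.21006, 2026.

[11] Q. Yan, M. Cheng, X. Tang, and Q. Chen, "On the placement delivery array design for centralized coded caching scheme," *IEEE Trans. Inf. Theory*, vol. 63, no. 9, 2017.

[12] S. A. Smolyak, "Quadrature and interpolation formulas for tensor products of certain classes of functions," *Dokl. Akad. Nauk SSSR*, vol. 148, 1963.

[13] A. Atserias, M. Grohe, and D. Marx, "Size bounds and query plans for relational joins," *SIAM J. Comput.*, vol. 42, no. 4, 2013.

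[14] M. Christ, J. Demmel, N. Knight, T. Scanlon, and K. Yelick, "Communication lower bounds and optimal algorithms for programs that reference arrays, Part 1," arXiv:1308.0068, 2013.

[15] M. Abo Khamis, H. Q. Ngo, and D. Suciu, "What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another?" in *Proc. ACM PODS*, 2017.

[16] B. Applebaum and B. Arkis, "On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate," in *Proc. TCC*, 2018.

[17] V. Guruswami and S. Kopparty, "Explicit subspace designs," *Combinatorica*, vol. 36, no. 2, 2016.
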